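# The Cost of Pooling Source Networks in Graph Convolutional Logistic Regression: A Sharp Degree-Dependent Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Trans-GCR fits one $\ell_1$-penalized logistic regression to pooled source networks and then corrects the fit on a target network with $n_0$ nodes. We determine how accurate any such correction can be. We consider two classes, one convolution layer, and sparse Erdős–Rényi source networks of equal size. The target coefficient is bounded and $s$-sparse in $\mathbb R^d$, and the $\ell_1$ domain shifts are at most $h\le1$. The covariates are isotropic and sub-Gaussian, with a law common to all sources. When the total source sample is large enough, the minimax squared error among estimators that see the source covariates only through the pooled fit has order
$$\min\Big\{\frac{s\log d}{n_0},\ h^2,\ h\sqrt{\frac{\log d}{n_0}}+h^2\rho^2+h^4\bar q^{\,2}\Big\}.$$
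Here $\bar q$ and $\rho$ are the mean and the mean absolute deviation of the inverse expected degrees of the sources. For constant $h$ and $s\log d\ge n_0$, these estimators can reach the usual transfer rate exactly when the harmonic mean degree is at least of order $(n_0/\log d)^{1/4}$. The bound is attained by Trans-GCR with one additional feature, or by the target-only Lasso when the first term is smallest.

## 1 Introduction

Node labels are often scarce in a network of interest and plentiful in related networks. Chen et al. [1] model the labels by a logistic regression on graph-aggregated covariates, which they call the GCR model. Their method, Trans-GCR, pools the source networks, fits one sparse coefficient, and corrects it on the target. They prove an error bound for a single network and conjecture one for transfer.

For independent observations and abundant source data, the optimal squared error is
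$$r_0=\min\{s\lambda_0^2,\ h^2,\ h\lambda_0\},\qquad \lambda_0=\sqrt{\log d/n_0};$$
see [3, 4]. The proof that pooling achieves the transfer terms in $r_0$ assumes that certain averaged Hessians of the domains are comparable in $\ell_1$ operator norm [4, Assumption 4]. The conjecture in [1, Appendix D] inherits this assumption. It is not known from that work how accurate pooling is when only the covariates, graphs and shifts are constrained, or what role the source graphs then play.

We answer both questions in the setting of the abstract, made precise in Assumptions 4.1–4.3. (1) We prove a lower bound for every correction of the pooled fit, even one that sees the whole Lasso path above the noise level. The bound contains a new term $\omega^2$, where $\omega=h\rho+h^2\bar q$ depends on the source degrees. (2) For large source samples we prove a matching upper bound, for every degree profile allowed by the assumptions. It needs no Hessian comparison, and each source may have far fewer than $s$ nodes. (3) We show that when $s\gg n_0$, the unmodified correction can miss this rate at every degree.

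The degree matters because pooling logistic models with different coefficients gives a misspecified model. With Gaussian features, the resulting bias is a rescaling plus a vector of small $\ell_1$ norm, and the target data can correct both. With other features, part of the bias can point in an arbitrary sparse direction and exactly erase a component of the target coefficient. Graph convolution makes the features more nearly Gaussian, and the degree determines how large the erased component can be.

## 2 Graph Convolutional Regression Model

### 2.1 Related Work: Pooling and Its Bias

Wang et al. [2] study the linear counterpart of GCR. With a common covariance, their pooled parameter is an average of the domain coefficients, so the bias studied here does not arise. He et al. [6] observe that unequal covariances can inflate the bias of pooled least squares. They and Li et al. [5] avoid Hessian comparisons by estimating a separate contrast for every source. The guarantees in [6] require each source to have many more than $s\log d$ observations. In our lower bound, all covariances are equal and all sources have the same covariate law.

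Three ideas that we use are established. Mixing logistic models attenuates their slope [7]. A misspecified link preserves the direction of the coefficient under a Gaussian design [8], and approximately so under a nearly Gaussian one [9]. A fitted score can be rescaled on new data [10, 11]. Our contributions are the construction that makes the pooled fit uninformative and the resulting sharp dependence on the degrees.

### 2.2 High-Dimensional Graph Convolutional Logistic Regression Model

We use the model analyzed in [1, Section 4]. Domain $0$ is the target and has $n_0\ge2$ nodes. Domains $1,\dots,K$, with $K\ge2$, are sources with $n_k=n\ge2$ nodes each, and $N=Kn$. The domains are independent.

The adjacency matrix $A^{(k)}$ has independent $\mathrm{Ber}(p_k)$ entries, so the expected degree is $\Delta_k=n_kp_k$. For covariates $X^{(k)}\in\mathbb R^{n_k\times d}$, the aggregated features are
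$$Z^{(k)}=A^{(k)}X^{(k)}/\sqrt{\Delta_k}.$$
Let $\psi(x)=\log(1+e^x)$ and $\sigma=\psi'$. Given the graphs and covariates, the labels are independent, with $Y_i^{(k)}\sim\mathrm{Ber}(\sigma(Z_i^{(k)\top}\beta^{(k)}))$.

We write $L_0(\theta)$ and $L_{\mathcal A}(\theta)$ for the average of $\psi(Z_i^\top\theta)-Y_iZ_i^\top\theta$ over the target nodes and over the $N$ source nodes, respectively. The letters $c$ and $C$, and the constants implied by $O(\cdot)$ and $\asymp$, are absolute.

## 3 Transfer Learning

**Pooled fit.** The first step of Trans-GCR computes
$$\hat b_\lambda\in\arg\min_\theta\ L_{\mathcal A}(\theta)+\lambda\|\theta\|_1 .$$
Let $\underline\lambda=C_1\sqrt{\log d/N}$ be the usual noise level, with $C_1$ a large absolute constant. A *pooled-fit estimator* is any possibly randomized function of the path $(\hat b_\lambda)_{\lambda\ge\underline\lambda}$, the target data, and the source graphs and labels. It may know $s$, $h$ and all $p_k$.

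**Domain shift estimation.** Trans-GCR returns $\hat b_\lambda+\hat\delta$, where $\hat\delta$ minimizes $L_0(\hat b_\lambda+\delta)+\lambda_\delta\|\delta\|_1$. This is the penalty of [1, Appendix D]. The main text of [1] penalizes $\|\hat b_\lambda+\delta\|_1$ instead, which gives the target-only Lasso after a change of variables. Both versions are pooled-fit estimators.

**Recalibration.** We add the pooled score as one more penalized feature. With $\hat b=\hat b_{\lambda_\beta}$ and $H=[I_d,\hat b]\in\mathbb R^{d\times(d+1)}$, set
$$\hat\gamma\in\arg\min_{\gamma\in\mathbb R^{d+1}}L_0(\hat b+H\gamma)+\lambda_\delta\|\gamma\|_1,\qquad \hat\beta^{\rm rec}=\hat b+H\hat\gamma .$$

## 4 Theoretical Properties

Throughout, $C_0$ is a sufficiently large absolute constant.

**Assumption 4.1 (Covariates).** Within each domain the covariate rows are i.i.d. and independent of the graph. They have mean zero and identity covariance, and satisfy $\mathbb Ee^{a^\top X}\le e^{\|a\|_2^2}$ for all $a$. All sources share one covariate law.

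**Assumption 4.2 (Network connectivity).** The sources satisfy $C_0\log N\le\Delta_k\le\sqrt n$. The target satisfies $\Delta_0\ge C_0\log n_0$ and $p_0\log d\le1$.

**Assumption 4.3 (Sparsity and shift).** We have $\|\beta^{(0)}\|_0\le s$, $\|\beta^{(0)}\|_2\le1$ and $\max_k\|\beta^{(k)}-\beta^{(0)}\|_1\le h$. Here $0<h\le1$, $2\le s\le\sqrt d$ and $d\ge C_0$.

The conditions on the target graph are finite-sample forms of those in [1]. The covariate laws are unknown to the estimator. Put $q_k=1/\Delta_k$ and $\Delta_{\max}=\max_{k\ge1}\Delta_k$, and define
$$\bar q=\frac1K\sum_{k=1}^Kq_k,\qquad \rho=\frac1K\sum_{k=1}^K|q_k-\operatorname{median}(q_1,\dots,q_K)|,$$
$$\omega=h\rho+h^2\bar q,\qquad r=\min\{s\lambda_0^2,\ h^2,\ h\lambda_0+\omega^2\}.$$
Since $\rho\le\bar q$, we have $\omega\le2h\bar q\le h$.

**Theorem 4.4 (Lower bound).** Fix sizes, edge probabilities, $s$ and $h$ as in Assumptions 4.2 and 4.3. For every pooled-fit estimator $\hat\beta$, there are covariate laws and coefficients satisfying Assumptions 4.1 and 4.3 for which
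$$\mathbb P\big(\|\hat\beta-\beta^{(0)}\|_2^2\ge c\,r\big)\ge1/2 .$$
If $s\log d\ge Cn_0$, the target can be given the same covariate law as the sources.

**Theorem 4.5 (Upper bound).** Let Assumptions 4.1–4.3 hold. Take $\lambda_\beta=C_2\sqrt{\Delta_{\max}\log d/N}$ and $\lambda_\delta=C_2\lambda_0$, where $C_2\ge C_1$ is a large absolute constant. If $\lambda_\beta\le\min\{\lambda_0,c/\sqrt s\}$, then with probability at least $0.9$,
$$\|\hat\beta^{\rm rec}-\beta^{(0)}\|_2^2\le C\Big(\frac{s\Delta_{\max}\log d}{N}+\min\{h^2,h\lambda_0\}+\omega^2\Big).$$

**Corollary 4.6.** Let Assumptions 4.1–4.3 hold and let $N\ge Cs\Delta_{\max}\log d/r$. The smallest squared error that a pooled-fit estimator can guarantee with probability $0.9$ has order $r$.

The additional feature cannot be dropped, even for Gaussian covariates.

**Proposition 4.7.** Let Assumption 4.2 hold with $K$ even and equal source degrees, and let all covariates be standard Gaussian. Let $s,h,d$ be as in Assumption 4.3, with $s\ge Cn_0/h^2$ and $N\ge Cs\log d/h^4$. There are coefficients satisfying Assumption 4.3 such that, with probability at least $0.9$,
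$$\|\hat b_\lambda+\delta-\beta^{(0)}\|_2^2\ge ch^4\quad\text{for all }\lambda\ge\underline\lambda\text{ and all }\delta\text{ with }\|\delta\|_0\le n_0 .$$

The correction step of Trans-GCR always has a minimizer with at most $n_0$ nonzero entries: fix the fitted values and take a basic solution of the resulting linear program. Proofs are given in the Appendix.

**Remark 4.8 (Degree thresholds).** In Corollary 4.6, suppose $\lambda_0\le h\le\sqrt s\,\lambda_0$. Then $r\asymp r_0$ exactly when $\omega^2=O(h\lambda_0)$.

- If all sources have degree $\Delta$, then $\omega^2=h^4/\Delta^2$. The threshold is $\Delta\asymp h^{3/2}(n_0/\log d)^{1/4}$.
- If half have degree $\Delta$ and half have degree $2\Delta$, then $\omega^2\asymp h^2/\Delta^2$. The threshold is $\Delta\asymp h^{1/2}(n_0/\log d)^{1/4}$.

For small $h$, making half of the sources denser can therefore increase the optimal error. This happens although the aggregated features have identity covariance in every network.

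**Remark 4.9 (An example).** Take $h=1$, $s=n_0$, $d=n_0^2$, $N\asymp n_0^{3/2}$ and $\Delta_k\asymp n_0^{1/8}$, with $n_0$ large. Then $r_0\asymp\sqrt{\log n_0/n_0}$. The best pooled-fit estimator has worst-case squared error of order $n_0^{-1/4}$, even with no covariate shift. The unmodified sparse correction is inconsistent.

**Remark 4.10 (The conjectured rate).** The rate conjectured in [1, Appendix D] tends to zero as the source sample grows with $n_0$ and $p$ fixed. Step 2 of Appendix A, which is the standard argument of [3, 4], rules this out for every estimator. We therefore use $r_0$ as the benchmark.

## 5 Discussion

The source graphs determine how much of the pooling bias survives the best correction. Several restrictions remain. First, we treat one layer, two classes, independent adjacency entries, identity covariance and sources of equal size. Second, we do not claim that the factor $\Delta_{\max}$ in Theorem 4.5 is optimal. Third, Theorem 4.4 concerns pooled-fit estimators. It does not cover methods that revisit the source covariates, or pooled fits tuned below the noise level.

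## A Proof of Theorem 4.4

Write $\bar L=\mathbb EL_{\mathcal A}$ and $G\sim N(0,I_d)$. Let $Z_\Delta$ be one aggregated row of a source of degree $\Delta$.

Call a smooth function on $\mathbb R^d$ *tame* if it depends only on the projection $z'$ of its argument onto a subspace of dimension at most four, and its derivatives of each order $j\ge0$ are bounded by $B_j(1+\|z'\|_2)^6$. The $B_j$ are absolute constants. The following two lemmas are proved in Appendix C.

**Lemma A.1.** Let $f,g$ be tame, let $1\le\Delta,\Delta'\le n$, and put $p=\Delta/n$.

(a) If $f$ is odd, then $|\mathbb Ef(Z_\Delta)|\le C\Delta^{-1/2}$.

(b) If $f$ is even, then $|\mathbb Ef(Z_\Delta)-\mathbb Ef(G)|\le C/\Delta$ and $|\mathbb Ef(Z_\Delta)-\mathbb Ef(Z_{\Delta'})|\le C|1/\Delta-1/\Delta'|$.

(c) For distinct rows $Z_i,Z_{i'}$ of one source of degree $\Delta$, $|\mathrm{Cov}(f(Z_i),g(Z_{i'}))|\le Cp$. If $f=g$ is even, the bound improves to $C(p^2+1/n)$.

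**Lemma A.2.** Let $E$ be a two-dimensional subspace containing all source coefficients and a unit vector $\theta$. Suppose that the component of a source covariate in $E^\perp$ is standard Gaussian and independent of its component in $E$. Then, with probability at least $0.98$,
$$\sup_{0\le t\le1}\|\nabla L_{\mathcal A}(t\theta)-\nabla\bar L(t\theta)\|_\infty\le\underline\lambda/8 .$$

**Step 1: Fano's inequality on the target.** Let $1\le m\le s$. A uniform $m$-subset of $\{2,\dots,d\}$ shares more than $m/2$ elements with a given one with probability at most $2^m(m/(d-1))^{m/2}\le d^{-m/8}$. Greedy selection therefore gives a set $\mathcal V$ of at least $d^{m/8}$ unit vectors. They have entries in $\{0,m^{-1/2}\}$, first entry zero, and pairwise distances at least $1$.

Let the target have standard Gaussian covariates and coefficient $\beta_\circ+\eta v$, where $v\in\mathcal V$ and $\eta^2\le m\lambda_0^2/10$. Since $\psi''\le1/4$ and $\mathbb E(Z_i^\top v)^2=1$, the Kullback–Leibler divergence from the model with coefficient $\beta_\circ$ is at most $n_0\eta^2/8\le0.1\log|\mathcal V|$.

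By Fano's inequality, every estimator has error at least $\eta/2$ with probability at least $0.7$ for some $v$. This remains true if it is also given independent information whose law does not depend on $v$.

**Step 2: The term $r_0$.** Give all sources standard Gaussian covariates and coefficient zero, so that their law does not depend on $v$. Take
$$\beta_\circ=0,\qquad m=\min\{s,\max(1,\lfloor h/\lambda_0\rfloor)\},\qquad \eta=\sqrt{m/10}\,\min(\lambda_0,h).$$
Then $\|\eta v\|_1\le h$ and $\eta^2\ge cr_0$. Step 1 gives the lower bound $cr_0$ for all estimators.

We have $r\le r_0+\min\{s\lambda_0^2,\omega^2\}$, so it remains to prove the bound $c\min\{s\lambda_0^2,\omega^2\}$. From now on $m=s-1$.

**Step 3: The source covariate law.** Let $\phi(x)=\operatorname{sign}(x)\operatorname{sign}(x^2-2\log2)$. The event $\{G_1^2>2\log2\}$ carries exactly half of $\mathbb E|G_1|$. Hence
$$\mathbb E[G_1\phi(G_1)]=0,\qquad \mathbb E[G_1^3\phi(G_1)]=\mathbb E\big[|G_1|\,|G_1^2-2\log2|\big]>0 .$$
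For $v\in\mathcal V$, let $P_v$ have density
$$1+\phi(x_1)\operatorname{sign}(v^\top x)$$
with respect to $N(0,I_d)$. This law is symmetric and has identity covariance. Its density is at most $2$, so
$$\mathbb Ee^{a^\top X}=\mathbb E\cosh(a^\top X)\le2e^{\|a\|_2^2/2}-1\le e^{\|a\|_2^2}.$$
Thus $P_v$ satisfies Assumption 4.1. It also satisfies the covariate condition of Lemma A.2 with $E=\operatorname{span}(e_1,v)$. The law of $(X_1,v^\top X)$ does not depend on $v$, and $\mu=\mathbb E[X_1^3\,v^\top X]$ is a positive absolute constant.

Give all sources the law $P_v$. For an aggregated row $Z$, write $U=e_1^\top Z$ and $V=v^\top Z$. Let $\mathbb E_k$ denote expectation in source $k$. Expanding the sums gives $\mathbb E_k[UV]=0$ and $\mathbb E_k[U^3V]=\mu q_k$. Define
$$f_k(t)=\mathbb E_k[U\sigma(tU)],\qquad g_k(t)=\mathbb E_k[V\sigma(tU)].$$

Taylor's formula gives
$$\sigma'(x)=\tfrac14+x^2\chi_0(x)=\tfrac14-\tfrac{x^2}{16}+x^4\chi_1(x),\qquad \sigma''(x)=-\tfrac x8+x^3\chi_2(x),$$
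where the $\chi_j$ are even and have bounded derivatives of all orders. For $t\in[0,1]$, the functions $U^4\chi_0(tU)$ and $VU^5\chi_j(tU)$ are even and tame, and the latter have Gaussian mean zero. Lemma A.1(b) yields
$$f_k'(t)=\tfrac14+O(t^2),\qquad f_k'(t)-f_l'(t)=O(t^2|q_k-q_l|),\qquad f_k''(t)=O(t),\tag{1}$$
$$g_k'(t)=O(t^2q_k),\quad g_k'(t)-g_l'(t)=-t^2\big(\tfrac\mu{16}+O(t^2)\big)(q_k-q_l),\quad g_k''(t)=-t\big(\tfrac\mu8+O(t^2)\big)q_k.\tag{2}$$

**Step 4: Coefficients whose $v$-component is erased by pooling.** Order the sources so that $q_1\ge\dots\ge q_K$. Let $a_k=1$ for the first $\lfloor K/2\rfloor$ indices, $a_k=-1$ for the last $\lfloor K/2\rfloor$, and $a_k=0$ for a remaining middle index. With $k_0=\lceil K/2\rceil$,
$$\sum_ka_k=0,\qquad a_k(q_k-q_{k_0})=|q_k-q_{k_0}|,\qquad \frac{\bar q}2\le\frac1K\sum_ka_k^2q_k\le\bar q .\tag{3}$$

Let $\tau>0$ be a small absolute constant. The implied constants in Steps 4 and 5 do not depend on $\tau$. For $0<\zeta\le\tau^2h$ and $0\le\eta\le\tau$, put $t_k=\tau+\zeta a_k$ and
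$$\beta^{(0)}=\tau e_1+\eta v,\qquad \beta^{(k)}=t_ke_1+\eta v .$$
These coefficients satisfy Assumption 4.3. The population gradient on the first axis is $\nabla\bar L(te_1)=F_1(t,\eta)e_1+F_2(t,\eta)v$, where
$$\begin{pmatrix}F_1\\F_2\end{pmatrix}=\frac1K\sum_k\mathbb E_k\left[\begin{pmatrix}U\\V\end{pmatrix}\{\sigma(tU)-\sigma(t_kU+\eta V)\}\right].$$
These functions do not depend on $v$. We will find a common zero with $\eta>0$.

Integrating the derivative in $\eta$, and using $\sigma'(x)=1/4+O(x^2)$ and $\mathbb E_k[UV]=0$, gives
$$F_1=\frac1K\sum_k[f_k(t)-f_k(t_k)]+O(\tau^2\eta),\qquad F_2=\frac1K\sum_k[g_k(t)-g_k(t_k)]-\eta\big(\tfrac14+O(\tau^2)\big).$$
Set $\Gamma=F_2(\tau,0)$. By Taylor's formula, (2) and (3), there are $\tilde t_k\in[\tau/2,2\tau]$ with
$$\Gamma=-\frac\zeta K\sum_ka_k\{g_k'(\tau)-g_{k_0}'(\tau)\}-\frac{\zeta^2}{2K}\sum_ka_k^2g_k''(\tilde t_k)\ \asymp\ \tau^2\zeta\rho+\tau\zeta^2\bar q .\tag{4}$$
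Both terms are nonnegative, so they do not cancel. In particular, $0<8\Gamma\le\tau$.

For $\eta\in[0,8\Gamma]$, the same expansion with (1) gives
$$|F_1(\tau,\eta)|\le C(\tau^2\zeta\rho+\tau\zeta^2)\le C\tau^4 .$$
On $[0,2\tau]$ we have $\partial_tF_1\ge1/5$ and $|\partial_tF_2|\le C\tau^2\bar q$. Hence $F_1(\cdot,\eta)$ has a unique zero $t(\eta)\in[\tau/2,2\tau]$. This zero is continuous in $\eta$ and satisfies $\bar q\,|t(\eta)-\tau|\le C\Gamma$. Therefore
$$F_2(t(\eta),\eta)=\Gamma\,(1+O(\tau^2))-\eta\big(\tfrac14+O(\tau^2)\big).$$
This is positive at $\eta=2\Gamma$ and negative at $\eta=8\Gamma$. Fix a zero $\eta\in[2\Gamma,8\Gamma]$, and put $t_*=t(\eta)$. Both $F_1$ and $F_2$ vanish at $t_*$, so the derivative bounds imply
$$|F_2(t,\eta)|\le\tfrac12|F_1(t,\eta)|\qquad(0\le t\le2\tau).\tag{5}$$

**Step 5: The Lasso path does not reveal $v$.** Let $\hat t_\lambda$ be the unique minimizer of $L_{\mathcal A}(te_1)+\lambda|t|$. It is a function of the source pairs $(U_i,Y_i)$. Thus the joint law of $(\hat t_\lambda)_\lambda$, the source graphs and the source labels does not depend on $v$.

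Work on the event of Lemma A.2 with $\theta=e_1$, and let $\lambda\ge\underline\lambda$. Then $\partial_1L_{\mathcal A}(0)\le\lambda/8$ and $\partial_1L_{\mathcal A}(t_*e_1)\ge-\lambda/8$. By convexity, $\hat t_\lambda\in[0,t_*]$.

Optimality gives $|\partial_1L_{\mathcal A}(\hat t_\lambda e_1)|\le\lambda$, and hence $|F_1(\hat t_\lambda,\eta)|\le9\lambda/8$. By (5), for every $j\ge2$,
$$|\partial_jL_{\mathcal A}(\hat t_\lambda e_1)|\le\tfrac9{16}\lambda+\tfrac18\lambda<\lambda .$$
So $\hat t_\lambda e_1$ satisfies the optimality conditions of the full Lasso. The strict inequalities force every minimizer to vanish outside coordinate $1$. With probability at least $0.98$, we therefore have $\hat b_\lambda=\hat t_\lambda e_1$ for all $\lambda\ge\underline\lambda$.

**Step 6: Conclusion.** The quantity $\Gamma=\Gamma(\zeta)$ is continuous and tends to zero with $\zeta$. Choose $\zeta$ so that
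$$8\Gamma(\zeta)=\min\{8\Gamma(\tau^2h),\ \lambda_0\sqrt{m/10}\}.$$
By (4), $c\min\{\omega^2,s\lambda_0^2\}\le\eta^2\le m\lambda_0^2/10$. Apply Step 1 to the estimator with $\hat t_\lambda e_1$ substituted for $\hat b_\lambda$. By Step 5, for some $v$ the original estimator has error at least $\eta/2$ with probability at least $0.68$.

Finally, suppose the target covariates also have law $P_v$. The divergence in Step 1 increases by at most $n_0\log2$. This is at most $0.1\log|\mathcal V|$ when $s\log d\ge Cn_0$, so the error probability remains above $1/2$. Step 2 already uses a single covariate law. ∎

## B Proofs of Theorem 4.5, Corollary 4.6 and Proposition 4.7

We use three lemmas, proved in Appendix C. Lemmas B.1 and B.3 hold both for $(L,\bar n)=(L_{\mathcal A},N)$ and for $(L,\bar n)=(L_0,n_0)$. Define the Bregman divergence
$$\delta L_\theta(u)=L(\theta+u)-L(\theta)-u^\top\nabla L(\theta).$$
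For a finite set $\mathcal D\supseteq\{e_1,\dots,e_d\}$, let $\|u\|_{\mathcal D}=\min\{\sum_a|\gamma_a|:u=\sum_{a\in\mathcal D}\gamma_aa\}$.

**Lemma B.1 (Curvature).** Fix $\|\theta\|_2\le2$ and such a set $\mathcal D$ of at most $2d$ vectors of norm at most $3$. With probability at least $0.99$,
$$\delta L_\theta(u)\ge c\min\{\|u\|_2^2,\|u\|_2\}\quad\text{whenever}\quad\sqrt{\log d/\bar n}\,\|u\|_{\mathcal D}\le c_1\|u\|_2 .$$

**Lemma B.2 (Scores).** Fix $\theta$ and $\mathcal D$ as above. Each of the following holds with probability at least $0.99$:
$$\|\nabla L_{\mathcal A}(\theta)-\nabla\bar L(\theta)\|_\infty\le C\sqrt{\Delta_{\max}\log d/N},\qquad \max_{a\in\mathcal D}|a^\top\nabla L_0(\beta^{(0)})|\le C\lambda_0 .$$

**Lemma B.3 (Lasso).** Suppose the conclusion of Lemma B.1 holds at $b$ with $\mathcal D=\{e_1,\dots,e_d\}$. Suppose also that $\|b_{S^c}\|_1\le h'$ for some set $S$ with $|S|\le s$, that $\lambda\ge\sqrt{\log d/\bar n}$, and that
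$$|u^\top\nabla L(b)|\le\tfrac\lambda2\|u\|_1+\omega'\|u\|_2\quad\text{for all }u.$$
If $\nu^2=s\lambda^2+\omega'^2+\lambda h'\le c$, then every minimizer $b+u$ of $L+\lambda\|\cdot\|_1$ satisfies $\|u\|_2\le C\nu$ and $\lambda\|u\|_1\le C\nu^2$.

### B.1 Proof of Theorem 4.5

**Step 1: The pooled parameter for Gaussian features.** Define
$$\Phi_k(\theta)=\mathbb E_k[Z\sigma(Z^\top\theta)],\qquad \Phi(\theta)=\mathbb E[G\sigma(G^\top\theta)].$$
Gaussian integration by parts gives $\Phi(\theta)=\alpha(\|\theta\|_2)\theta$, where $\alpha(t)=\mathbb E\sigma'(tG_1)$. The function $\alpha$ is Lipschitz and bounded below on $[0,2]$, and $t\alpha(t)$ increases strictly from zero. Since $\|\beta^{(k)}\|_2\le2$, there is a vector $b$ with $\|b\|_2\le2$ and
$$\Phi(b)=\frac1K\sum_k\Phi(\beta^{(k)}).$$

On the ball of radius $2$, we have $D\Phi\succeq cI$ and $\|D^2\Phi\|\le C$. Expanding at $\bar\beta=K^{-1}\sum_k\beta^{(k)}$ gives $\|b-\bar\beta\|_2\le Ch^2$. Moreover,
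$$b=\frac1K\sum_k\frac{\alpha(\|\beta^{(k)}\|_2)}{\alpha(\|b\|_2)}\,\beta^{(k)}.$$
Each ratio lies in $[c,C]$ and equals $1+O(h)$. Hence
$$b=\kappa\beta^{(0)}+\delta,\qquad \kappa\ge c,\qquad|\kappa-1|+\|\delta\|_1\le Ch .\tag{6}$$

**Step 2: The non-Gaussian remainder.** Let $R_k=\Phi_k-\Phi$. For unit vectors $u_1,u_2,u_3$ and $\|\theta\|_2\le2$, the functions
$$\sigma'(\theta^\top z)(u_1^\top z)(u_2^\top z),\qquad \sigma''(\theta^\top z)(u_1^\top z)(u_2^\top z)(u_3^\top z)$$
are even and tame. By Lemma A.1(b), the following operator norm bounds hold on that ball:
$$\|DR_k\|+\|D^2R_k\|\le Cq_k,\qquad\|DR_k-DR_l\|\le C|q_k-q_l| .$$

The definition of $b$ gives $\nabla\bar L(b)=K^{-1}\sum_k[R_k(b)-R_k(\beta^{(k)})]$. Expand at $\bar\beta$, and let $k_0$ index a median of the $q_k$. Since $\sum_k(\bar\beta-\beta^{(k)})=0$,
$$\nabla\bar L(b)=\frac1K\sum_k\{DR_k(\bar\beta)-DR_{k_0}(\bar\beta)\}(\bar\beta-\beta^{(k)})+O(h^2\bar q),$$
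where the remainder is measured in Euclidean norm. Thus $\|\nabla\bar L(b)\|_2\le C\omega$.

**Step 3: The pooled fit.** Put $\varepsilon^2=s\lambda_\beta^2+\omega^2+\lambda_\beta h$. This is small by the condition on $\lambda_\beta$ and because $C_0$ is large. By Lemmas B.1 and B.2, Lemma B.3 applies with $\omega'=C\omega$ and $h'=Ch$. It gives $\|\hat b-b\|_2\le C\varepsilon$, and hence $\|\hat b\|_2\le3$. By (6),
$$\beta^{(0)}=\hat b+H\gamma^*+e,\qquad\gamma^*=(-\delta/\kappa,\ 1/\kappa-1),\qquad e=(b-\hat b)/\kappa ,$$
with $\|\gamma^*\|_1\le Ch$ and $\|e\|_2\le C\varepsilon$.

**Step 4: The correction.** Condition on the source data. Let $\mathcal D=\{e_1,\dots,e_d,\hat b,e/\|e\|_2\}$, omitting the last vector if $e=0$. Apply Lemmas B.1 and B.2 to the target at $\beta^{(0)}$, and write $\delta L$ for the Bregman divergence there. Since $\mathbb E\,\delta L(-e)\le\|e\|_2^2/8$, we also have $\delta L(-e)\le C\varepsilon^2$ with probability at least $0.99$.

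Let $u=\hat\beta^{\rm rec}-\beta^{(0)}=H(\hat\gamma-\gamma^*)-e$ and $\nu^2=\varepsilon^2+h\lambda_0$. Assumption 4.2 implies $\lambda_0\le1$, so $\nu\le C$. Comparing the objective at $\hat\gamma$ and $\gamma^*$ gives
$$\delta L(u)+\tfrac12\lambda_\delta\|\hat\gamma\|_1\le\delta L(-e)+\tfrac32\lambda_\delta\|\gamma^*\|_1\le C\nu^2 .$$
Consequently,
$$\|u\|_{\mathcal D}\le C(h+\varepsilon+\varepsilon^2/\lambda_0),\qquad\lambda_0\|u\|_{\mathcal D}\le C\nu .\tag{7}$$
If the condition in Lemma B.1 fails for $u$, then (7) gives $\|u\|_2\le C\nu$. If it holds, then $\min\{\|u\|_2^2,\|u\|_2\}\le C\nu^2$, which gives the same bound.

Suppose now that $h\le\lambda_0$. If $\varepsilon\ge\lambda_0$, then $\nu^2\le2\varepsilon^2$. If $\varepsilon<\lambda_0$, then (7) gives $\|u\|_2\le3\|u\|_{\mathcal D}\le C(h+\varepsilon)$. In every case,
$$\|u\|_2^2\le C\big(\varepsilon^2+\min\{h^2,h\lambda_0\}\big).$$
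Finally, $\lambda_\beta\le\lambda_0$ implies $\lambda_\beta h\le\lambda_\beta^2+\min\{h^2,h\lambda_0\}$. The exceptional events have total probability below $0.1$. ∎

### B.2 Proof of Corollary 4.6

The lower bound is Theorem 4.4. The condition on $N$ gives $s\lambda_\beta^2\le cr\le c\min\{1,s\lambda_0^2\}$, so Theorem 4.5 applies. Since $\omega\le h$, it gives squared error at most $C\min\{h^2,h\lambda_0+\omega^2\}$.

This is $O(r)$ unless $r=s\lambda_0^2\le c$. In that case, Lemmas B.1–B.3 with $h'=\omega'=0$ show that the target-only Lasso with penalty $\lambda_\delta$ has squared error $O(s\lambda_0^2)$. ∎

### B.3 Proof of Proposition 4.7

Let $\beta^{(0)}=s^{-1/2}(e_2+\dots+e_{s+1})$. Give half of the sources the coefficient $\beta^{(0)}+he_1$ and the other half $\beta^{(0)}-he_1$.

An aggregated row has the law of $\sqrt J\,G$, where $J\sim\mathrm{Bin}(n,p)/\Delta$ is independent of $G$. Thus $\Phi_k(\theta)=\tilde\alpha(\|\theta\|_2)\theta$, with $\tilde\alpha(t)=\mathbb E[J\sigma'(t\sqrt JG_1)]$. We have $0<(t\tilde\alpha(t))'\le1/4$. Also $\tilde\alpha'\le-c$ on $[1,2]$, because $x\sigma''(x)<0$ for $x\ne0$ and $\mathbb P(1/2\le J\le2)\ge1/2$.

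Hence the equation $\kappa\tilde\alpha(\kappa)=\tilde\alpha(\sqrt{1+h^2})$ has a solution $\kappa\in(0,1-c'h^2]$, and $\nabla\bar L(\kappa\beta^{(0)})=0$. Lemmas A.2, B.1 and B.3 give
$$\|\hat b_{\underline\lambda}\|_1\le\kappa\sqrt s+Cs\underline\lambda\le(1-c'h^2/2)\sqrt s .$$
The $\ell_1$ norm of a Lasso solution does not increase with $\lambda$, so this bound holds for every $\lambda\ge\underline\lambda$.

Let $T$ be the set of $j\in\{2,\dots,s+1\}$ with $\delta_j=0$. Then
$$\sum_{j\in T}(\beta^{(0)}_j-\hat b_{\lambda,j})\ge\frac{s-n_0}{\sqrt s}-(1-c'h^2/2)\sqrt s\ge\frac{c'h^2\sqrt s}4 .$$
The Cauchy–Schwarz inequality completes the proof. ∎

## C Proof of Additional Lemmas

Let $W$ be block diagonal with blocks $A^{(k)}/\sqrt{\Delta_k}$, taken over the sources or over the target alone, so that $Z=WX$. Within each network, fix a maximal collection of disjoint pairs of nodes. Let $\mathcal G$ be the event on which:

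- every row and column sum of $A^{(k)}$ is at most $2\Delta_k$;
- the two rows of $W$ in each pair have squared distance at least $1/2$;
- $\|W-\mathbb EW\|_{\rm op}\le C$.

Assumption 4.2 implies $p_k\le1/2$ and $\mathbb P(\mathcal G)\ge0.999$. The first two properties follow from Chernoff's bound. The third follows from [12, Corollary 3.12 and Remark 3.13]. Applied to the symmetric dilation, that result gives
$$\mathbb P\big(\|A^{(k)}-\mathbb EA^{(k)}\|_{\rm op}>C\sqrt{\Delta_k}+t\big)\le2n_ke^{-t^2/C}.$$

### C.1 Proof of Lemma A.1

After projecting, we work in bounded dimension. Put $\epsilon=\Delta^{-1/2}$, and write $Z_\Delta=\sum_{l\le n}\xi_l$ with $\xi_l=\epsilon A_lX_l$. Let $\xi_l'$ be independent $N(0,I/n)$ vectors. The first two moments of $\xi_l$ and $\xi_l'$ agree, and their absolute moments of order $j\ge2$ are $O(\epsilon^{j-2}/n)$.

Call $S$ a *hybrid* if it is a sum of at most $n$ independent terms of these two types. By Rosenthal's inequality, hybrids have bounded moments of every fixed order. This controls all Taylor remainders below.

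**(a)** We use Lindeberg's replacement method. Replacing one $\xi_l$ by $\xi_l'$ changes the mean of a tame function of a hybrid by $O(\epsilon/n)$. An odd function of a centered Gaussian vector has mean zero. Hence $\mathbb Ef(S)=O(\epsilon)$ for every odd tame $f$ and every hybrid $S$.

**(b)** The third derivatives of an even $f$ are odd and tame, so $\mathbb ED^3f(S)=O(\epsilon)$. A Taylor expansion with fourth-order remainder now shows that each replacement costs $O(\epsilon^2/n)$. Summing proves the first bound.

For the second bound, keep $n$ fixed and regard $p=1/(n\epsilon^2)$ as a function of $\epsilon$. Adding one summand acts on a test function $\varphi$ by
$$T_\epsilon\varphi(z)=\varphi(z)+\frac1n\int_0^1(1-x)\,\mathbb E\,D^2\varphi(z+x\epsilon X)[X,X]\,dx .$$
These convolution operators commute, and $\mathbb Ef(Z_\Delta)=T_\epsilon^nf(0)$. With $S=\sum_{l<n}\xi_l$ independent of $X$,
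$$\frac d{d\epsilon}\mathbb Ef(Z_\Delta)=\int_0^1x(1-x)\,\mathbb E\,D^3f(S+x\epsilon X)[X,X,X]\,dx=O(\epsilon).$$
Integrating in $\epsilon$ proves the second bound.

**(c)** Write $(Z_i,Z_{i'})=\epsilon\sum_l(A_lX_l,A_l'X_l)$. One index at a time, replace $X_l$ in the second component by an independent copy. At the end, the two components are independent. A replacement affects the law only when $A_l=A_l'=1$. It changes the expected product by
$$p^2\,\mathbb E\,\mathrm{Cov}_X\big(f(S+\epsilon X),\,g(S'+\epsilon X)\big),\tag{8}$$
where $S$ and $S'$ are the sums over the other indices. This is $O(p^2\epsilon^2)$, so the total is $O(p)$. The same argument shows that any two tame functions of $S$ and $S'$ have covariance $O(p)$.

Now let $f=g$ be even, and expand the covariance in (8) in $\epsilon$. The terms of order $\epsilon^2$ are products of a first derivative at $S$ and a first derivative at $S'$. First derivatives are odd, so these products have mean $O(p+\epsilon^2)$. The terms of order $\epsilon^3$ pair a first derivative with a second derivative, and have mean $O(p+\epsilon)$. The remainder is $O(\epsilon^4)$. Summing (8) gives $O(np^2(\epsilon^2p+\epsilon^4))=O(p^2+1/n)$. ∎

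### C.2 Proof of Lemma A.2

Let $\Xi(t)=\nabla L_{\mathcal A}(t\theta)-\nabla\bar L(t\theta)$. Then
$$\sup_{0\le t\le1}\|\Xi(t)\|_\infty\le\|\Xi(0)\|_\infty+\int_0^1\|\Xi'(t)\|_\infty\,dt .$$
Both $\Xi(0)$ and $\Xi'(t)$ have the form $N^{-1}(Z^\top w-\mathbb EZ^\top w)$, with $w_i=1/2-Y_i$ or $w_i=\sigma'(tZ_i^\top\theta)Z_i^\top\theta$. By Markov's inequality, it suffices to prove
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|Z^\top w-\mathbb EZ^\top w\|_\infty\big]\le C\sqrt{N\log d}.$$
In both cases the $w_i$ are independent given $Z$, and their conditional means are odd tame functions of $Z_i$.

For a unit vector $a\in E$, the conditional mean of $(a^\top Z_i)w_i$ is even and tame. Lemma A.1(c) and $np_k^2\le1$ give $\mathrm{Var}(a^\top Z^\top w)\le CN$. This handles the component in $E$.

Next, condition on the graphs, the labels and the components of the covariates in $E$. The component of $Z^\top w$ in $E^\perp$ is then centered Gaussian, with covariance at most $\|W^\top w\|_2^2I$. Its expected maximum norm is at most $C\sqrt{\log d}\,\|W^\top w\|_2$. On $\mathcal G$,
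$$\|W^\top w\|_2^2\le C\|w\|_2^2+2\sum_kp_k(\mathbf 1^\top w^{(k)})^2 .$$
By Lemma A.1(a) and (c),
$$p_k\,\mathbb E(\mathbf 1^\top w^{(k)})^2\le Cp_k(n+n^2p_k+n^2/\Delta_k)\le Cn .$$
Hence $\mathbb E[\mathbf 1_{\mathcal G}\|W^\top w\|_2^2]\le CN$. ∎

### C.3 Proof of Lemma B.1

We use [13, Theorem 1.1]. Let $X$ have independent, centered, isotropic rows with bounded sub-Gaussian norm. Let $B$ be a fixed matrix, and let $T$ be a set of unit vectors with Gaussian width $w(T)$. Then, with probability at least $1-3e^{-x^2}$,
$$\sup_{u\in T}\big|\|BXu\|_2-\|B\|_F\big|\le C\|B\|_{\rm op}\,(w(T)+x).\tag{9}$$

Condition on graphs in $\mathcal G$. Let $\widetilde W$ have one row for each of the $n'\ge\bar n/3$ pairs, equal to the difference of the two rows of $W$. Taking differences cancels $\mathbb EW$, so $\|\widetilde W\|_{\rm op}\le C$. Take
$$T=\{u:\|u\|_2=1,\ \|u\|_{\mathcal D}\le c_1\sqrt{\bar n/\log d}\}.$$
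Its width is at most $Cc_1\sqrt{\bar n}$.

Apply (9), with $x^2=\vartheta n'\log(e/\vartheta)+10$, to every matrix $B$ obtained by deleting $\lfloor\vartheta n'\rfloor$ rows of $\widetilde W$. Each has $\|B\|_F^2\ge(1-\vartheta)n'/2$. Choose the absolute constants $\vartheta$ and $c_1$ small, and note that $\bar n$ is large by Assumption 4.2. A union bound shows that, with probability at least $0.999$,
$$\|BXu\|_2\ge\sqrt{n'}/2\quad\text{for all such }B\text{ and all }u\in T.$$

For a given $u\in T$, delete the rows where $\widetilde WXu$ is largest in absolute value. It follows that more than $\vartheta n'$ coordinates of $\widetilde WXu$ have absolute value at least $1/2$. So at least $\vartheta\bar n/3$ nodes satisfy $|Z_i^\top u|\ge1/4$.

By Markov's inequality, with probability at least $0.999$, at most $\vartheta\bar n/6$ nodes have $|Z_i^\top\theta|>C$. For $|y|\le C$ and all $z$,
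$$\psi(y+z)-\psi(y)-\sigma(y)z\ge c\min\{z^2,|z|\}.$$
For general $u$ in the stated cone, apply the node count to $u/\|u\|_2$, and sum this inequality over the at least $\vartheta\bar n/6$ remaining nodes. All other terms of $\delta L_\theta(u)$ are nonnegative. ∎

### C.4 Proof of Lemma B.2

**Sources.** Fix a coordinate $j$, and let $T_i=Z_{ij}(\sigma(Z_i^\top\theta)-Y_i)$. Condition on graphs in $\mathcal G$. Since $|T_i|\le|Z_{ij}|$, each $T_i-\mathbb E[T_i\mid A]$ has bounded sub-Gaussian norm. It is a function of the covariates of the neighbors of $i$ and of an independent uniform variable that generates $Y_i$.

Finner's inequality [14] concerns nonnegative functions $F_i$ of independent variables, each variable entering at most $D$ of the functions. It states that $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^D)^{1/D}$. With $D=2\Delta_{\max}$, it shows that $\sum_i(T_i-\mathbb E[T_i\mid A])$ is conditionally sub-Gaussian with variance proxy $CN\Delta_{\max}$.

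Unconditionally, the variables $\mathbb E[T_i\mid A]$ are independent, because each depends on one row of $A$. They are bounded in absolute value by $\|W_i\|_2$, and $\mathbb Ee^{\|W_i\|_2^2}\le e^2$. Their centered sum therefore has variance proxy $CN$. A union bound over $j$ gives the first claim.

**Target.** On $\mathcal G$,
$$\|Za\|_2\le C\|Xa\|_2+\sqrt{p_0}\,|\mathbf 1^\top Xa| .$$
Since $\log d\le1/p_0\le n_0$, the Bernstein and Hoeffding inequalities bound the right side by $C\sqrt{n_0}$ for all $a\in\mathcal D$, with probability at least $0.999$. Given $Z$, the label residuals are independent, centered and bounded. Hoeffding's inequality and a union bound give the second claim. ∎

### C.5 Proof of Lemma B.3

We have $\|b+u\|_1-\|b\|_1\ge\|u\|_1-2\sqrt s\|u\|_2-2h'$. Optimality of $b+u$ therefore gives
$$\delta L_b(u)+\tfrac\lambda2\|u\|_1\le3\nu\|u\|_2+2\nu^2 .\tag{10}$$
Suppose $\|u\|_2\ge\nu$. Then $\lambda\|u\|_1\le10\nu\|u\|_2\le c_1\|u\|_2$, so the curvature bound applies. It yields $c\min\{\|u\|_2,1\}\le5\nu$, and hence $\|u\|_2\le C\nu$ when $\nu$ is small enough. Substituting this bound into (10) gives $\lambda\|u\|_1\le C\nu^2$. ∎
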